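# A direct proof of the Kuratowski-measure criterion for well-posedness of Minty vector quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Hung's characterization, by the Kuratowski measure, of well-posedness in the generalized sense for parametric generalized vector quasivariational inequalities of the Minty type. We assume that the underlying space is complete, that the feasible-set mapping is closed at the reference parameter, and that the other data satisfy Hung's semicontinuity conditions. The proof uses neither the Hausdorff metric nor an intersection theorem, and the parameter spaces need not be finite dimensional. The original statement tacitly assumes that limits of approximating sequences stay in the domain. An example shows that it is false without this assumption.

**MSC:** 90C31; 49J53; 49J40; 49K40

**Keywords:** vector quasivariational inequality of the Minty type; well-posedness in the generalized sense; Kuratowski measure; total boundedness

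## 1 Introduction and preliminaries

Vector variational inequalities go back to Giannessi [1], and well-posedness of minimization problems to Tykhonov [2]. Furi and Vignoli [3] initiated its description by the size of approximate solution sets, and Zolezzi [4] allowed the problem to be perturbed. For inequalities of the Minty type, see Fang and Huang [5] and Lalitha and Bhatia [6]. Hung [7] treated parametric vector problems with set-valued operators and moving constraints. The main theorem of that paper, [7, Theorem 2.21], works under completeness, closedness and semicontinuity assumptions. It says that well-posedness in the generalized sense holds exactly when the approximate solution sets are nonempty and their Kuratowski measure tends to zero.

The proof in [7] follows a scheme that is still in use for related problems; see [8, Theorems 3.8 and 3.10], [9, Theorems 6 and 7] and [10, Theorem 7]. For necessity, one shows that the solution set is compact, proves that the approximate solution sets converge to it in the Hausdorff metric, and bounds the Kuratowski measure by that metric. For sufficiency, one proves that the approximate solution sets are closed, computes their intersection, applies Kuratowski's intersection theorem [11], and returns from Hausdorff convergence to sequences. The closedness step is the reason for the finite-dimensional parameter spaces in [7] and [9].

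The proof below uses none of these intermediate statements. If the measure does not tend to zero, we select an approximating sequence whose terms stay a fixed distance apart. If it does tend to zero, every approximating sequence is totally bounded. One passage to the limit then completes the proof.

These devices are classical. The first is the textbook proof that a sequentially compact metric space is totally bounded. The second, discarding finitely many terms of a sequence, occurs in the usual proof of Kuratowski's theorem (see [11, 12]). Related general principles appear in the theory of upper semicontinuity [13] and of compactoid filters [14]. The passage to the limit adapts the one in the proof of [7, Theorem 2.6]. Our contribution is to show that these steps suffice when they are applied directly to approximating sequences. This also repairs a gap, since under the hypotheses of [7] the approximate solution sets need not be closed (Example 2.8).

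Throughout, $X$ and $Y$ are topological vector spaces whose topologies are given by metrics, and $\Gamma,\Lambda$ are metric spaces. All metrics are written $d$, and $B(p,r)$ is a closed ball. We fix a closed convex pointed cone $C\subset Y$ with nonempty interior. We write $a<0$ if $a\in-\operatorname{int}C$, and $a\not<0$ otherwise. The space $L(X,Y)$ of continuous linear operators carries any topology for which the evaluation $(z,x)\mapsto\langle z,x\rangle$ is continuous. Such a topology is Hausdorff, because evaluations separate operators.

The data are a nonempty set $A\subset X$, set-valued mappings $K_1,K_2:A\times\Gamma\to2^A$ and $T:A\times\Gamma\to2^{L(X,Y)}$, and continuous mappings $Q:L(X,Y)\to L(X,Y)$ and $\eta:A\times A\times\Lambda\to A$. Put

$$E(\gamma):=\{x\in A: x\in K_1(x,\gamma)\},\qquad f(z,y,x,\lambda):=\langle Q(z),\eta(y,x,\lambda)\rangle .$$

The function $f$ is continuous. For $\varepsilon\in C$ and $\alpha\in\{\mathrm w,\mathrm m,\mathrm s\}$, let $\Omega_\alpha(\gamma,\lambda,\varepsilon)$ be the set of $x\in E(\gamma)$ for which

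$$f(z,y,x,\lambda)+\varepsilon\not<0$$

holds in the following sense:

- (w) for every $y\in K_2(x,\gamma)$ and some $z\in T(y,\gamma)$;
- (m) as in (w), with one $z$ serving for all $y$;
- (s) for every $y\in K_2(x,\gamma)$ and every $z\in T(y,\gamma)$.

The problem under study is:

$(\mathrm{MQVIP}^{\gamma\lambda})$ Find a point of $\Psi_\alpha(\gamma,\lambda):=\Omega_\alpha(\gamma,\lambda,0)$.

The family of these problems is called (MQVIP). In [7] the middle case is written with "$\exists z\in T(y,\gamma)$" before "$\forall y$", and (m) spells this out. If that notation is read instead as asking for a selection $y\mapsto z(y)$, it becomes (w). Both readings are therefore covered.

**Definition 1.1** ([15]) Let $P$ be a metric space, $Z$ a topological space, $F:P\to2^Z$ and $p\in P$.

(i) $F$ is *lower semicontinuous* (*lsc*) at $p$ if every open set that meets $F(p)$ meets $F(p')$ for all $p'$ near $p$.

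(ii) $F$ is *upper semicontinuous* (*usc*) at $p$ if every open set that contains $F(p)$ contains $F(p')$ for all $p'$ near $p$.

(iii) $F$ is *closed* at $p$ if $z\in F(p)$ whenever $(p,z)$ lies in the closure of the graph of $F$.

We need one standard fact, which we prove for completeness. Recall that $z$ is a *cluster point* of $\{z_n\}$ if each neighborhood of $z$ contains $z_n$ for infinitely many $n$.

**Lemma 1.2** *Let $Z$ be Hausdorff, $F$ usc at $p$, and $F(p)$ compact. If $p_n\to p$ and $z_n\in F(p_n)$, then $\{z_n\}$ has a cluster point, and all its cluster points lie in $F(p)$.*

*Proof* Every open set containing $F(p)$ contains $z_n$ for all large $n$. If no point of $F(p)$ were a cluster point, we could cover $F(p)$ by finitely many open sets, each containing $z_n$ for only finitely many $n$, a contradiction. A point outside the compact set $F(p)$ is separated from it by disjoint open sets, so it is not a cluster point. □

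Section 2 recalls the notions of well-posedness and proves the criterion. It then gives two examples and derives the other three theorems of [7].

## 2 Main results

Fix $\alpha\in\{\mathrm w,\mathrm m,\mathrm s\}$ and $(\gamma_0,\lambda_0)\in\Gamma\times\Lambda$, and write $\Psi:=\Psi_\alpha(\gamma_0,\lambda_0)$.

**Definition 2.1** ([7]) A sequence $\{x_n\}$ is *approximating* if $x_n\in\Omega_\alpha(\gamma_n,\lambda_n,\varepsilon_n)$ for all $n$, for some $(\gamma_n,\lambda_n,\varepsilon_n)\to(\gamma_0,\lambda_0,0)$ with $\varepsilon_n\in\operatorname{int}C$.

Every subsequence of an approximating sequence is again approximating.

**Definition 2.2** ([7]) At $(\gamma_0,\lambda_0)$, (MQVIP) is

(i) *well-posed* if $\Psi$ consists of one point and all approximating sequences converge to it;

(ii) *well-posed in the generalized sense* if $\Psi\ne\emptyset$ and each approximating sequence has a subsequence with a limit in $\Psi$.

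For $\xi>0$ and $\varepsilon\in\operatorname{int}C$, set

$$\Sigma(\xi,\varepsilon):=\bigcup_{\gamma\in B(\gamma_0,\xi),\ \lambda\in B(\lambda_0,\xi)}\Omega_\alpha(\gamma,\lambda,\varepsilon).$$

Two observations connect these sets with approximating sequences.

(P1) *If $x_n\in\Sigma(\xi_n,\varepsilon_n)$ and $(\xi_n,\varepsilon_n)\to(0,0)$, then $\{x_n\}$ is approximating.* This is immediate from the definitions.

(P2) *If $\{x_n\}$ is approximating, then each $\Sigma(\xi,\varepsilon)$ contains $x_n$ for all large $n$.* Indeed, for large $n$ we have $\gamma_n\in B(\gamma_0,\xi)$, $\lambda_n\in B(\lambda_0,\xi)$ and $\varepsilon-\varepsilon_n\in C$. Since $\operatorname{int}C+C\subset\operatorname{int}C$, the relation $a+\varepsilon_n\not<0$ then implies $a+\varepsilon\not<0$.

The semicontinuity assumptions are those of [7]:

(H1) $K_2$ is lsc at each point of $K_1(A,\Gamma)\times\{\gamma_0\}$.

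(H2) At each point of $K_2(K_1(A,\Gamma),\Gamma)\times\{\gamma_0\}$, the mapping $T$ is lsc if $\alpha=\mathrm s$, and usc with compact value if $\alpha\in\{\mathrm w,\mathrm m\}$.

**Lemma 2.3** *Assume* (H1) *and* (H2). *If an approximating sequence $\{x_n\}$ converges to $x\in E(\gamma_0)$, then $x\in\Psi$.*

*Proof* Let $\gamma_n,\lambda_n,\varepsilon_n$ be as in Definition 2.1, and let $y\in K_2(x,\gamma_0)$. (If there is no such $y$, there is nothing to prove.) By (H1) there are $y_n\in K_2(x_n,\gamma_n)$, for large $n$, with $y_n\to y$. Put

$$G_n:=\{z\in L(X,Y): f(z,y_n,x_n,\lambda_n)+\varepsilon_n\not<0\}.$$

Since $f$ is continuous and $-\operatorname{int}C$ is open, any $z$ with $f(z,y,x,\lambda_0)<0$ has a neighborhood that misses $G_n$ for all large $n$. In other words,

$$\text{if each neighborhood of } z \text{ meets } G_n \text{ for infinitely many } n,\text{ then } f(z,y,x,\lambda_0)\not<0. \tag{2.1}$$

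If $\alpha=\mathrm s$, then $T(y_n,\gamma_n)\subset G_n$. By the lower semicontinuity of $T$, (2.1) applies to every $z\in T(y,\gamma_0)$.

If $\alpha\in\{\mathrm w,\mathrm m\}$, choose $z_n\in T(y_n,\gamma_n)\cap G_n$. By Lemma 1.2, $\{z_n\}$ has cluster points. Any one of them, $z$, lies in $T(y,\gamma_0)$, and (2.1) applies to it. For $\alpha=\mathrm m$ the sequence $\{z_n\}$ can be chosen independently of $y$, so the same $z$ serves for all $y$. □

**Definition 2.4** ([11]) The *Kuratowski measure* $\zeta(M)\in[0,+\infty]$ of a set $M\subset X$ is the infimum of all $\vartheta>0$ such that finitely many sets of diameter less than $\vartheta$ cover $M$.

We can now prove the criterion.

**Theorem 2.5** *Let $X$ be complete, and assume* (H1) *and* (H2). *Assume also that $E:\Gamma\to2^X$ is closed at $\gamma_0$, as is the case when $A$ is closed and $K_1$ is closed at each point of $A\times\{\gamma_0\}$. Then* (MQVIP) *is well-posed in the generalized sense at $(\gamma_0,\lambda_0)$ if and only if*

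$$\Sigma(\xi,\varepsilon)\neq\emptyset\ \text{ for all }\xi>0,\ \varepsilon\in\operatorname{int}C,\qquad\text{and}\qquad \zeta(\Sigma(\xi,\varepsilon))\to0\ \text{ as }(\xi,\varepsilon)\to(0,0). \tag{2.2}$$

*Proof* Suppose that the problem is well-posed in the generalized sense. Then each $\Sigma(\xi,\varepsilon)$ contains the nonempty set $\Psi$. If the measure does not tend to $0$, there are $r>0$ and $(\xi_n,\varepsilon_n)\to(0,0)$ with $\zeta(\Sigma(\xi_n,\varepsilon_n))>2r$. No finite family of balls of radius $r$ covers such a set, so we can choose successively

$$x_n\in\Sigma(\xi_n,\varepsilon_n)\setminus\bigcup_{k<n}B(x_k,r).$$

This sequence is approximating by (P1). Its terms are more than $r$ apart, so it has no convergent subsequence, a contradiction.

Conversely, assume (2.2), and let $\{x_n\}$ be approximating. Given $\vartheta>0$, some $\Sigma(\xi,\varepsilon)$ is covered by finitely many sets of diameter less than $\vartheta$. By (P2), these sets and finitely many singletons cover $\{x_n\}$. Thus the sequence is totally bounded, and since $X$ is complete it has a convergent subsequence. The limit lies in $E(\gamma_0)$ because $E$ is closed at $\gamma_0$, and hence in $\Psi$ by Lemma 2.3.

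Finally, an approximating sequence exists: take $e\in\operatorname{int}C$ and $x_n\in\Sigma(1/n,e/n)$. The preceding paragraph therefore also gives $\Psi\ne\emptyset$. □

**Remark 2.6** We compare Theorem 2.5 with [7, Theorem 2.21].

(i) Finite dimensionality of $\Gamma$ and $\Lambda$ is not needed. Neither is the standing assumption of [7] that solutions exist for parameters near $(\gamma_0,\lambda_0)$. The necessity of (2.2) uses no completeness, closedness or semicontinuity.

(ii) In [7], $K_1$ is assumed closed in $A\times\{\gamma_0\}$. Suppose that $\gamma_n\to\gamma_0$, $x_n\in K_1(x_n,\gamma_n)$ and $x_n\to x$. This assumption gives $x\in E(\gamma_0)$ *provided that $x\in A$*. The proviso is automatic if $A$ is closed, or if closedness of $K_1$ is understood with all limits taken in $X$. Under either reading, Theorem 2.5 contains the theorem of [7].

(iii) Suppose instead that $A$ is arbitrary and $K_1$ is closed only at the points of $A\times\{\gamma_0\}$. Then the printed statement is false, by Example 2.7. With $X$ complete and (H1), (H2) in force, the proof above gives the exact correction: *well-posedness in the generalized sense holds if and only if* (2.2) *holds and no approximating sequence converges to a point of $X\setminus A$.* The added condition supplies the proviso in (ii), and it is necessary because $\Psi\subset A$.

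The first example shows that limits outside $A$ must be excluded.

**Example 2.7** Take $X=Y=\Gamma=\Lambda=\mathbb R$, $C=\mathbb R_+$, $A=[0,1)$, $\gamma_0=\lambda_0=0$, $Q$ the identity, and

$$K_1(x,\gamma)=\{x\},\qquad K_2(x,\gamma)=\{0\},\qquad T(y,\gamma)=\{-1\},\qquad \eta(y,x,\lambda)=x(1-x).$$

Then $K_1$ is closed at every point of $A\times\Gamma$, (H1) and (H2) hold, and $\Psi_\alpha(\gamma,\lambda)=\{0\}$ for all parameters. The sets

$$\Sigma(\xi,\varepsilon)=\{x\in[0,1):x(1-x)\le\varepsilon\}$$

are nonempty and totally bounded, so (2.2) holds. However, $x_n=1-1/n$ is approximating, with $\varepsilon_n=1/n$, and it converges to $1\notin\Psi$.

In the second example Theorem 2.5 applies, although the approximate solution sets need not be closed.

**Example 2.8** Let $X=A=\Gamma$ be a Banach space and let $0\in D\subset X$. Take $Y=\Lambda=\mathbb R$, $C=\mathbb R_+$, $\gamma_0=0$, $\lambda_0=0$, $Q$ the identity, $K_2\equiv\{0\}$, $T\equiv\{0\}$, $\eta\equiv0$, and

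$$K_1(x,\gamma)=\begin{cases}\{\gamma\},&\gamma\in D,\\ \{0\},&\gamma\notin D.\end{cases}$$

The element of $K_1(x,\gamma)$ has norm at most $\|\gamma\|$, so $K_1$ is closed in $A\times\{0\}$. All hypotheses of Theorem 2.5 hold, and $\Sigma(\xi,\varepsilon)=D\cap B(0,\xi)$ is nonempty with measure at most $2\xi$. Hence the problem is well-posed in the generalized sense, whatever the dimension of $\Gamma$.

For $X=\mathbb R$ and $D=\mathbb Q$, no $\Sigma(\xi,\varepsilon)$ is closed. Thus [7, Lemma 2.19] fails as stated. Its proof uses, at other parameters, hypotheses that are made only at $\gamma_0$.

The same steps yield the other theorems of [7]. The next result contains [7, Theorem 2.13], where $\Psi\ne\emptyset$ is a standing assumption.

**Corollary 2.9** *Assume that $\Psi\neq\emptyset$, or that the hypotheses of Theorem 2.5 hold. Then* (MQVIP) *is well-posed at $(\gamma_0,\lambda_0)$ if and only if all the sets $\Sigma(\xi,\varepsilon)$ are nonempty and $\operatorname{diam}\Sigma(\xi,\varepsilon)\to0$ as $(\xi,\varepsilon)\to(0,0)$.*

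*Proof* Let the problem be well-posed with solution $x_0$. Every $\Sigma(\xi,\varepsilon)$ contains $x_0$. If $\operatorname{diam}\Sigma(\xi_n,\varepsilon_n)>2r>0$ along some $(\xi_n,\varepsilon_n)\to(0,0)$, choose $x_n\in\Sigma(\xi_n,\varepsilon_n)\setminus B(x_0,r)$. By (P1), this contradicts well-posedness.

Conversely, there is $x_0\in\Psi$, either by assumption or by Theorem 2.5, since $\zeta\le\operatorname{diam}$. As $\Psi\subset\Sigma(\xi,\varepsilon)$ for all $\xi,\varepsilon$, we get $\Psi=\{x_0\}$. By (P2), every approximating sequence satisfies $\limsup_n d(x_n,x_0)\le\operatorname{diam}\Sigma(\xi,\varepsilon)$ for all $\xi,\varepsilon$. Hence $x_n\to x_0$. □

The last result consists of [7, Theorems 2.6 and 2.9].

**Corollary 2.10** *Assume* (H1), (H2), *$\Psi\ne\emptyset$, and one of the following:*

(i) *$E$ is usc at $\gamma_0$ and $E(\gamma_0)$ is compact;*

(ii) *$A$ is compact and $K_1$ is closed at each point of $A\times\{\gamma_0\}$.*

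*Then at $(\gamma_0,\lambda_0)$ the family* (MQVIP) *is well-posed in the generalized sense, and it is well-posed if $\Psi$ has only one point.*

*Proof* Every approximating sequence has a subsequence converging to a point of $E(\gamma_0)$. This follows from Lemma 1.2 in case (i), and from compactness and Remark 2.6(ii) in case (ii). By Lemma 2.3, that point lies in $\Psi$. If $\Psi=\{x_0\}$, then every subsequence of an approximating sequence has a further subsequence tending to $x_0$, so the whole sequence tends to $x_0$. □
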